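# On the smallest ball enclosing an intersection of balls: an elementary proof of Beck's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that if at most $n-1$ balls in $\mathbb{R}^n$ have an intersection with nonempty interior, then the smallest ball containing that intersection is found by minimizing a convex quadratic function over the unit simplex. We give a short proof of this theorem. The first-order optimality condition and the Pythagorean theorem show that the intersection contains two antipodal points of the computed ball, so no smaller ball can contain it. The proof uses no relaxation, separation theorem or duality theorem. It applies to any finite family of balls that have a common point and whose centers lie in a hyperplane, and in particular to any $n$ balls with a common point.

**Keywords** Smallest enclosing ball · Intersection of balls · Chebyshev center · Quadratic minimization over the simplex

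## 1 Introduction

Replacing a convex set by a simple set that contains it is a basic operation in estimation and optimization. Intersections of balls arise, for instance, in geometric descent methods, where each ball is known to contain the minimizer being sought [4,5]. This leads to the following question.

**Main problem (smallest ball around an intersection of balls):** For given centers $a_1,\dots,a_p\in\mathbb{R}^n$ and radii $r_1,\dots,r_p>0$, determine a ball of least radius that contains
$$\Omega=\bigcap_{i=1}^p B(a_i,r_i).$$

The problem is NP-hard in general [9]. However, Beck [1, Theorem 3.2] showed that it is tractable if $p\le n-1$ and $\Omega$ has nonempty interior. In that case, a minimizer $\lambda$ of
$$\varphi(\mu)=\Big\|\sum_{i=1}^p\mu_i a_i\Big\|^2-\sum_{i=1}^p\mu_i\big(\|a_i\|^2-r_i^2\big) \tag{1}$$
over the unit simplex yields the optimal center $\sum_i\lambda_i a_i$ and the optimal radius $\sqrt{\varphi(\lambda)}$. He later extended this to $p\le n$ [2].

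The earlier proofs known to us all pass through a nonconvex problem, that of maximizing the distance from a given point over $\Omega$. In [1], a convexity theorem for quadratic mappings and a separation argument show that the semidefinite relaxation of this problem is exact. Conic duality then turns the main problem into a semidefinite program, which is reduced to (1) by a Schur complement and a scaling argument. Wang and Xia [8] simplified the exactness step by means of a second-order cone relaxation. The simplest treatment we know is that of Xia, Yang and Wang [9, Sects. 3.2 and 4.1]. They obtain (1) as an upper bound from a linear programming relaxation and its dual. That the bound is attained is deduced from the exactness of the semidefinite relaxation, which they reprove by comparing the two relaxations. Nguyen and Nguyen [7] prove an extended S-lemma and then apply Beck's reduction. Their result covers the case in which the centers span a proper linear subspace, as well as the case $p=n$.

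We avoid the nonconvex problem altogether and instead write down two points of $\Omega$. Let $B(y,r)$ be the ball obtained from (1), and let $u$ be a unit normal to a hyperplane through the centers. We will see that $y+ru$ and $y-ru$ lie in $\Omega$. Since they are at distance $2r$, every ball containing $\Omega$ has radius at least $r$.

The separate ingredients are familiar. Averaging the constraints to get an enclosing set is standard [3, Sect. 5.8.3], and the inclusion $\Omega\subseteq B(y,r)$ for arbitrary $p$ is noted in [1]. The optimality condition on the simplex is used in [6, Lemma 2.11] to locate a common point of ellipsoids. Moving in a direction orthogonal to the data is the device behind [1, Theorem 2.1], [8, Theorem 1] and [9, Proposition 1]. Bounding an enclosing radius by a pair of opposite points is classical, and appears in the hardness proof of [9]. For two balls, our picture is the usual one of a lens and its rim, as in [4].

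Our contribution is the observation that the optimality condition permits an orthogonal step from $y$ of length exactly $r$, which makes the relaxations unnecessary. What we offer as new is the proof: for $\Omega$ with nonempty interior, the hyperplane form of the statement also follows from [7, Theorem 3] by a translation. The convexity and relaxation theorems of [1], which have other uses, are neither needed nor reproved here.

Section 2 records two properties of $B(y,r)$. Section 3 deduces the theorem and shows that it fails for $n+1$ balls.

*Notation.* The norm is Euclidean, and $B(a,s)=\{x\in\mathbb{R}^n:\|x-a\|\le s\}$ for $s\ge0$. The unit simplex is $\Delta_p=\{\mu\in\mathbb{R}^p:\mu\ge0,\ \sum_i\mu_i=1\}$, and $e_1,\dots,e_p$ are its vertices. A hyperplane need not pass through the origin.

## 2 The ball determined by the quadratic problem

The continuous function $\varphi$ attains its minimum on the compact set $\Delta_p$. From now on, $\lambda$ is any minimizer, and
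$$y=\sum_{i=1}^p\lambda_i a_i,\qquad r=\sqrt{\varphi(\lambda)}. \tag{2}$$
The following lemma places no restriction on the number or position of the centers.

**Lemma 2.1** *Suppose that $\Omega\ne\emptyset$. Then*

*(i) $\varphi(\lambda)\ge0$, so that $r$ is well defined, and $\Omega\subseteq B(y,r)$;*

*(ii) $\|y-a_i\|^2+r^2\le r_i^2$ for $i=1,\dots,p$.*

*Proof* (i). Expanding the squares gives, for all $x\in\mathbb{R}^n$,
$$\sum_{i=1}^p\lambda_i\big(\|x-a_i\|^2-r_i^2\big)=\|x-y\|^2-\varphi(\lambda). \tag{3}$$
For $x\in\Omega$ the left-hand side is nonpositive, so $0\le\|x-y\|^2\le\varphi(\lambda)$.

(ii). The segment from the minimizer $\lambda$ to $e_i$ lies in $\Delta_p$, so
$$0\le\nabla\varphi(\lambda)^T(e_i-\lambda)=2y^T(a_i-y)-\big(\|a_i\|^2-r_i^2\big)+\sum_{j=1}^p\lambda_j\big(\|a_j\|^2-r_j^2\big).$$
By (1) and (2), the last sum is $\|y\|^2-r^2$. The right-hand side therefore equals $r_i^2-\|y-a_i\|^2-r^2$. □

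## 3 The smallest ball enclosing the intersection

We can now prove the main result. It contains [1, Theorem 3.2], whose hypotheses are that $p\le n-1$ and that $\Omega$ has nonempty interior.

**Theorem 3.1 (solution of the main problem)** *Suppose that $\Omega\neq\emptyset$ and that $a_1,\dots,a_p$ lie in a hyperplane, as they always do when $p\le n$. Let $\lambda$ be any minimizer of (1) over $\Delta_p$, and define $y$ and $r$ by (2). Then $B(y,r)$ is the unique ball of least radius containing $\Omega$.*

*Proof* By Lemma 2.1(i), $B(y,r)$ contains $\Omega$. Let $u$ be a unit normal to the hyperplane. The point $y$ is a convex combination of the centers, so it lies in the hyperplane, and $u^T(y-a_i)=0$ for every $i$. By the Pythagorean theorem and Lemma 2.1(ii),
$$\|y\pm ru-a_i\|^2=\|y-a_i\|^2+r^2\le r_i^2,\qquad i=1,\dots,p.$$
Thus both points $y\pm ru$ belong to $\Omega$. Any ball $B(z,s)$ containing $\Omega$ consequently satisfies
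$$s^2\ge\tfrac12\|y+ru-z\|^2+\tfrac12\|y-ru-z\|^2=r^2+\|y-z\|^2.$$
Hence $s\ge r$, with equality only if $z=y$. □

Under the same hypotheses, the proof also shows that $\Omega$ has diameter $2r$, attained by the pair $y\pm ru$.

Beck [1, Fig. 1] illustrates with three discs in the plane that $B(y,r)$ need not be optimal in general. The identity (3) explains this: the boundary of $B(y,r)$ can meet $\Omega$ only if the centers that carry positive weight lie in a hyperplane.

**Proposition 3.1** *Suppose that $\Omega$ has nonempty interior and that no hyperplane contains all the centers $a_i$ with $\lambda_i>0$. Then $\Omega\subseteq B(y,s)$ for some $s<r$.*

*Proof* Let $I=\{i:\lambda_i>0\}$. Since $\Omega\subseteq B(y,r)$ has nonempty interior, $r>0$. Taking $x=y$ in (3) gives
$$\sum_{i=1}^p\lambda_i\big(\|y-a_i\|^2+r^2-r_i^2\big)=0.$$
Every term is nonpositive by Lemma 2.1(ii), so $\|y-a_i\|^2+r^2=r_i^2$ for $i\in I$.

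Assume that some $x\in\Omega$ satisfies $\|x-y\|=r$. Then the nonpositive terms on the left of (3) sum to zero, so $\|x-a_i\|=r_i$ for $i\in I$. It follows that
$$2(x-y)^T(y-a_i)=\|x-a_i\|^2-\|x-y\|^2-\|y-a_i\|^2=0,\qquad i\in I.$$
These centers therefore lie in the hyperplane through $y$ with normal $x-y\neq0$, contrary to the hypothesis. Hence $\|x-y\|<r$ throughout the compact set $\Omega$, and we may take $s=\max_{x\in\Omega}\|x-y\|$. □

For an example with $p=n+1$, let the centers be the vertices of a regular simplex inscribed in the unit sphere about the origin, and let all the radii equal $R>1$. The origin is an interior point of $\Omega$. On $\Delta_{n+1}$ we have $\varphi(\mu)=\|\sum_i\mu_ia_i\|^2+R^2-1$, which is minimized by equal weights. Proposition 3.1 applies, so $B(y,r)$ is not the smallest enclosing ball. Thus in no dimension can the sufficient condition $p\le n$ be relaxed to $p\le n+1$.
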